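# OFFLINE REINFORCEMENT LEARNING BEYOND THE IN-DISTRIBUTION OPTIMUM THROUGH EXACT LOWER BOUND PENALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value regularisation methods for offline reinforcement learning (RL) replace the values of out-of-distribution (OOD) actions by a lower bound and thereby recover the best in-distribution (ID) policy. We show that this guarantee can be surpassed using only Lipschitz continuity of the dynamics in the action. We construct a penalised Bellman operator whose greedy policies are at least as good as every ID policy, and prove that its fixed point gives the largest return that can be guaranteed. The gain can be almost the entire range of returns. For deterministic policies, Euclidean actions and $N$ Gaussian behaviour policies, such a gain is possible exactly when the Lipschitz constant is overestimated by a factor below $\sqrt{2N/(N+1)}$, provided the action dimension is at least $N$. For randomised policies, the tolerable factor grows polylogarithmically in $N$.

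## 1 INTRODUCTION

An offline RL agent cannot test the actions that its dataset omits, so errors in their estimated values go uncorrected. Value regularisation responds by pushing these values down (Lyu et al., 2022; Mao et al., 2023).

Our starting point is *Offline Reinforcement Learning through Trajectory Clustering and Lower Bound Penalisation* (Anonymous), which we call TCLB. It declares an action ID if it lies in the highest density region (HDR) of one of several behaviour policies. Every other action receives a lower bound derived from Lipschitz assumptions. The main theorem of TCLB shows that the best ID policy is greedy for the resulting fixed point.

The ID optimum is also the benchmark in later analyses (Chae et al., 2026; Yang et al., 2026). Mao et al. (2024) go beyond it, but they assume that the critic generalises exactly near the data. We ask what the Lipschitz assumption on the dynamics guarantees by itself.

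This paper contributes the following:

- **A stronger guarantee under fewer assumptions.**
  Our operator yields policies that dominate all ID policies, with no condition on the behaviour policies or their value functions (Theorem 2).
- **Optimality of the lower bound.**
  For a convex action space, no policy can guarantee more, even with randomisation and memory (Theorem 3).
- **A sharp threshold for strict improvement.**
  There are problems satisfying the hypotheses of TCLB in which its policy earns an $\varepsilon$ fraction of the maximal return and ours earns a $1-\varepsilon$ fraction. We find the exact threshold at which this effect disappears for deterministic policies (Theorem 4). With randomisation, it can survive any constant error in the Lipschitz bound (Theorem 5).

## 2 BACKGROUND

**Notation** Appendix A lists our symbols and the standard results that we use. We write $pf=\int f\,dp$.

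**Markov Decision Process** The state space $\mathcal S\subseteq\mathbb R^{d_s}$ and the action space $\mathcal A\subseteq\mathbb R^d$ are closed, and each carries a norm. The kernel $P\colon\mathcal S\times\mathcal A\to\mathcal P_1(\mathcal S)$ and the mean reward $r\colon\mathcal S\times\mathcal A\to[r_{\min},r_{\max}]$ are Borel, and $0<\gamma<1$. Transition laws may have atoms.

**Value Functions** Policies are universally measurable. The value of $\pi$ in an MDP $M$ is $V_M^\pi$, and we omit the subscript for the true MDP. Bellman operators act on bounded upper semianalytic functions, a class that contains all bounded Borel functions.

**Offline Reinforcement Learning** Each state has a nonempty closed set $A_s=\mathcal A\setminus\mathrm{OOD}(s)$ of ID actions, and $\{(s,a):a\in A_s\}$ is Borel. As in the theory of TCLB, $P$ and $r$ are available on this set. The best value $V_{\rm ID}$ achievable with ID actions is the unique solution of

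$$V(s)=\sup_{b\in A_s}\{r(s,b)+\gamma P(s,b)V\}.\tag{1}$$

In TCLB, $A_s$ is the union of the $100(1-\alpha)\%$ HDRs of Gaussian behaviour policies $\beta_1,\dots,\beta_N$. The HDR of $\mathcal N(\mu,\Sigma)$ is the ellipsoid $\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le\kappa\}$, where $\kappa$ is the $(1-\alpha)$-quantile of $\chi^2_d$.

## 3 MOTIVATION

TCLB assumes that $a\mapsto P(s,a)$ is $K_P$-Lipschitz for the Wasserstein distance $W_1$. Its Theorems 2 and 3 also require the following:

- **(H1)** Each $V^{\beta_j}$ is $K_V$-Lipschitz.
- **(H2)** For all $j$ and $s$, some $b\in A_s$ has $Q^{\beta_j}(s,b)\ge V^{\beta_j}(s)$.
- **(H3)** An optimal deterministic ID policy exists.

They conclude that the policy in (H3) is greedy for the fixed point of an operator whose OOD target is a maximum, over behaviour policies $\beta$, of

$$\max\Big\{V^\beta(s)-r_{\max}+r_{\min}-\gamma K_VK_P\,\mathbb E_{b\sim\beta(s)}\|a-b\|,\ \frac{r_{\min}}{1-\gamma}\Big\}.\tag{2}$$

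This target reduces each transition law to a number before extrapolating, and information is lost in that step.

For example, let the ID actions be the vertices $b_1,b_2,b_3$ of an equilateral triangle on the unit circle. Let the next state equal the action, and take $K_P=1.1$. Put $U(x)=\frac13\sum_i\|x-b_i\|_2$, and let the next-state value be $V=(2/\sqrt3-U)_+$. Every ID action has continuation value zero, so extrapolating these three numbers certifies nothing positive.

However, the unknown law $p$ of the OOD action $0$ satisfies $W_1(p,\delta_{b_i})\le1.1$ for all three $i$. Hence $pU\le1.1$ and $pV>0.05$. The three constraints together prove that the OOD action has the larger continuation value. We therefore extrapolate the transition laws themselves.

## 4 PROPOSED METHOD

Section 4.1 describes the dynamics that the agent cannot rule out and derives a target from them. Section 4.2 defines the operator and states its guarantees.

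### 4.1 Identifying the Compatible Dynamics

**Assumption 1.** For all $s,a,a'$, we have $W_1(P(s,a),P(s,a'))\le L\|a-a'\|$. The agent knows a number $K>L$.

The assumption of TCLB implies this with any $K>K_P$. Strictness of $K>L$ is used only in Theorem 3.

**Definition 1.** Let $\mathcal F_s$ be the set of $K$-Lipschitz maps $F\colon\mathcal A\to\mathcal P_1(\mathcal S)$ that equal $P(s,\cdot)$ on $A_s$. An MDP with universally measurable kernel $\tilde P$ and reward $\tilde r\in[r_{\min},r_{\max}]$ is *compatible* if, for every $s$, $\tilde P(s,\cdot)\in\mathcal F_s$ and $\tilde r(s,\cdot)=r(s,\cdot)$ on $A_s$.

To include randomisation, fix a countable dense set $\mathcal A_0\subseteq\mathcal A$. Let $\mathcal L$ be the countable set of *lotteries*, meaning finitely supported laws on $\mathcal A_0$ with rational weights. We regard every lottery $u$ as OOD and put $F(u)=\sum_a u(a)F(a)$.

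Let $\underline V$ be the largest lower semicontinuous function below $V$. For an action or lottery $u$, our target is

$$\mathrm{LB}_V(s,u)=r_{\min}+\gamma\min_{F\in\mathcal F_s}F(u)\underline V.\tag{3}$$

Passing to $\underline V$ makes the target measurable, and Theorem 3 shows that nothing is lost by doing so. Explicit lower bounds on the target come from splitting $V$ among several ID actions.

**Proposition 1.** *Let $b_1,\dots,b_n\in A_s$, and let $f_i$ be $L_i$-Lipschitz functions with $\sum_i f_i\le V$. Then, for all $a\in\mathcal A$,*

$$\mathrm{LB}_V(s,a)\ge r_{\min}+\gamma\sum_i\big(P(s,b_i)f_i-KL_i\|a-b_i\|\big).$$

*Proof.* The sum $\sum_i f_i$ is continuous, so it lies below $\underline V$. Now use $W_1(F(a),P(s,b_i))\le K\|a-b_i\|$ for each $i$. □

Suppose that $\beta$ takes only ID actions, $V^\beta$ is $K_V$-Lipschitz and $V\ge V^\beta$. Taking $n=1$ and $f_1=V^\beta$, and averaging over $b_1\sim\beta(s)$, shows that (3) dominates (2) with $K_P=K$.

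### 4.2 Exact Lower Bound Penalisation

Let the menu $\mathcal U$ be either $\mathcal A$ or the disjoint union $\mathcal A\sqcup\mathcal L$. For a function $Q$ on $\mathcal S\times\mathcal U$, put $V_Q(s)=\sup_{u\in\mathcal U}Q(s,u)$ and

$$(\mathcal T_{\mathcal U}Q)(s,u)=\begin{cases}r(s,u)+\gamma P(s,u)V_Q&\text{if }u\in A_s,\\ \mathrm{LB}_{V_Q}(s,u)&\text{otherwise.}\end{cases}$$

This operator uses $P$ and $r$ only at ID pairs.

**Theorem 2.** *Under Assumption 1, iterating $\mathcal T_{\mathcal U}$ from any initial function converges to its unique fixed point $Q_{\mathcal U}$. Put $V_{\mathcal U}=V_{Q_{\mathcal U}}$, and call it $V_{\rm det}$ for $\mathcal U=\mathcal A$ and $V_{\rm mix}$ for $\mathcal U=\mathcal A\sqcup\mathcal L$.*

1. *We have $V_{\rm ID}\le V_{\rm det}\le V_{\rm mix}$.*
2. *Let $\varepsilon\ge0$, and let $\pi\colon\mathcal S\to\mathcal U$ satisfy $Q_{\mathcal U}(s,\pi(s))\ge V_{\mathcal U}(s)-\varepsilon$ for all $s$. Then $V^\pi_M\ge V_{\mathcal U}-\varepsilon/(1-\gamma)$ in every compatible $M$, including the true MDP. Such a policy exists whenever $\varepsilon>0$.*
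3. *If (H3) holds, then for every $\varepsilon>0$ some $\pi\colon\mathcal S\to\mathcal U$ satisfies $V_M^\pi\ge\max\{V_{\rm ID},V_{\mathcal U}-\varepsilon\}$ in every compatible $M$.*

*Proof.* See Appendix B.1. □

No method with the same information can guarantee more.

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon>0$.*

1. *For every deterministic stationary $\pi$, some compatible $M$ has $V_M^\pi\le V_{\rm det}+\varepsilon$.*
2. *If $\mathcal A$ is convex, there is a single compatible $M$ in which every policy, including randomised history-dependent ones, has $V_M^\pi\le V_{\rm mix}+\varepsilon$. Consequently, at every state,*

$$V_{\rm mix}=\sup_\pi\inf_M V_M^\pi=\inf_M\sup_\pi V_M^\pi.$$

*Proof.* See Appendix B.1. □

## 5 ANALYSIS OF THE GAIN

In this section, $\mathcal A$ is convex with the Euclidean norm, and each $A_s$ is a union of at most $N$ closed convex sets. This covers the HDRs of $N$ Gaussian policies. The ratio $K/L$ measures how loose the agent's Lipschitz bound is.

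**Definition 2.** We say that $V_{\mathcal U}$ has *full gain* at $(d,N,\lambda)$ if, for all $\alpha,\varepsilon\in(0,1)$, there is an MDP with the following properties:

- Its action space is $\mathbb R^d$, its rewards lie in $[0,1]$, and $L=1$, $K=\lambda$.
- Its ID sets are the unions of the HDRs of $N$ nondegenerate Gaussian policies, and (H1)–(H3) hold.
- At some state $s_0$,

$$V_{\rm ID}(s_0)\le\frac{\varepsilon}{1-\gamma},\qquad V_{\mathcal U}(s_0)\ge\frac{1-\varepsilon}{1-\gamma}.$$

### 5.1 Deterministic Policies

**Theorem 4.** *Let $\Lambda_N=\sqrt{2N/(N+1)}$.*

1. *If $K\ge\Lambda_NL$, then $V_{\rm det}=V_{\rm ID}$.*
2. *If $2\le N\le d$ and $1<\lambda<\Lambda_N$, then $V_{\rm det}$ has full gain at $(d,N,\lambda)$.*

*Proof.* See Appendices B.2 and B.3. □

The supremum of the gain thus falls from the whole range of returns to zero at $K/L=\Lambda_N$. From that point on, every optimal deterministic ID policy is greedy for our fixed point. This is the conclusion of TCLB, obtained without (H1) or (H2).

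### 5.2 Randomised Policies

In Theorem 4(1), each OOD action is defeated by its own compatible model. There need not be one model that defeats them all, and a lottery can exploit this.

**Theorem 5.**

1. *If $K\ge(1+3\log_2N)L$, then $V_{\rm mix}=V_{\rm ID}$.*
2. *For every $\lambda>1$ and $d\ge64\lambda^4$, there is $N\le(1+2\sqrt d)^d$ such that $V_{\rm mix}$ has full gain at $(d,N,\lambda)$.*

*Proof.* See Appendices B.2 and B.3. □

For $N=1$, Theorems 3 and 5 show that no policy has a better guarantee than the ID optimum. With Euclidean actions and Gaussian behaviour policies, the gain therefore requires a heterogeneous dataset. For $\lambda\ge\sqrt2$, deterministic stationary policies never gain, whereas randomised ones can gain almost the whole range.

## 6 CONCLUSION

Penalising OOD actions towards the worst compatible transition law gives the best guarantee obtainable from the ID dynamics and a Lipschitz bound. This guarantee is never below the ID optimum and can exceed it by almost the whole range of returns. Whether it can do so depends on the number of behaviour policies, the accuracy of the bound, and the use of randomisation.

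## REFERENCES

L. Ambrosio and D. Puglisi. Linear extension operators between spaces of Lipschitz maps and optimal transport. arXiv:1609.01450, 2016.

Anonymous. Offline reinforcement learning through trajectory clustering and lower bound penalisation. Manuscript under double-blind review.

D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

J. Chae, J. Park, Y. Shin, G. Kim, S. Han, and Y. Sung. Flow actor-critic for offline reinforcement learning. arXiv:2602.18015, 2026.

Y. Chen, S. Zhu, and X. Ji. ISEP: Implicit support expansion for offline reinforcement learning via stochastic policy optimization. arXiv:2605.18320, 2026.

M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar. Vertex sparsifiers: New results from old techniques. *SIAM J. Comput.*, 43, 2014.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

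S. Fekete and H. Meijer. On minimum stars and maximum matchings. *Discrete Comput. Geom.*, 23, 2000.

R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst. Towards min max generalization in reinforcement learning. In *Agents and Artificial Intelligence*. Springer, 2011.

G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30, 2005.

W. B. Johnson, J. Lindenstrauss, and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*, 54, 1986.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

S. Khan, M. Saveski, and J. Ugander. Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812, 2023.

E. Lecarpentier and E. Rachelson. Non-stationary Markov decision processes, a worst-case approach using model-based reinforcement learning. *NeurIPS*, 2019.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160, 2005.

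R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

J. Lyu, X. Ma, X. Li, and Z. Lu. Mildly conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2022.

Y. Mao, H. Zhang, C. Chen, Y. Xu, and X. Ji. Supported value regularization for offline reinforcement learning. *NeurIPS*, 2023.

Y. Mao, Q. Wang, Y. Qu, Y. Jiang, and X. Ji. Doubly mild generalization for offline reinforcement learning. *NeurIPS*, 2024.

M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1, 2013.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53, 2005.

Y. Rychener, A. Esteban-Pérez, J. M. Morales, and D. Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.

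Z. Tang, Y. Feng, N. Zhang, J. Peng, and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 38, 2013.

H. Yang, J. Park, N. Jeong, and D. Lee. Lifted Bellman linear programming for offline reinforcement learning. arXiv:2609.24489, 2026.

## A NOTATIONS

- $\mathcal P_1(X)$: the probability laws on $X$ with finite first moment, metrised by $W_1$
- $\delta_x$: the point mass at $x$
- $\omega_\#p$: the image of the law $p$ under the map $\omega$
- $|x|$: the Euclidean norm of $x$
- $t_+$: the number $\max\{t,0\}$

We use four standard results.

- **(F1)** Let $X\subseteq\mathbb R^n$ be closed. Then $W_1(p,q)=\sup\{pg-qg:g\text{ is 1-Lipschitz}\}$, the space $\mathcal P_1(X)$ is complete, and $W_1$ is lower semicontinuous under weak convergence (Villani, 2009, Chapters 5–6). By Prokhorov's theorem, closed $W_1$-balls are weakly compact.
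- **(F2)** Let $X$ be standard Borel and $Y$ Polish. A Borel subset of $X\times Y$ with compact sections has a Borel projection to $X$ and admits a Borel selector (Kechris, 1995, Theorem 18.18).
- **(F3)** Let $X$ be compact, Hausdorff and convex, and let $Y$ be convex. If $f$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$ (Fan, 1953).
- **(F4)** Bounded upper semianalytic functions are universally measurable. They are closed under sums, maxima, uniform limits, suprema over a coordinate and integration against Borel kernels. Such suprema admit universally measurable $\varepsilon$-maximisers for every $\varepsilon>0$. For these facts and equation (1), see Bertsekas & Shreve (1978, Chapters 7 and 9).

## B PROOFS

### B.1 The Operator and Its Optimality

**Lemma 6.** *Let $f$ be bounded and lower semicontinuous on $\mathcal S$. Then $\min_{F\in\mathcal F_s}F(u)f$ is attained, is Borel in $(s,u)$, and has a Borel minimiser. Moreover,*

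$$\sup_{u\in\mathcal L}\min_{F\in\mathcal F_s}F(u)f=\min_{F\in\mathcal F_s}\sup_{a\in\mathcal A}F(a)f,\tag{4}$$

*and the right-hand side has a minimiser that is Borel in $s$.*

*Proof.* Identify $F$ with $(F(x))_{x\in\mathcal A_0}$. This is a point in a countable product of spaces of probability laws with the weak topology, and that product is Polish. By completeness and density, $\mathcal F_s$ is described by the constraints

$$W_1(F(x),F(y))\le K\|x-y\|,\qquad W_1(F(x),P(s,x))\le2K\operatorname{dist}(x,A_s)$$

for $x,y\in\mathcal A_0$. It contains $P(s,\cdot)$, and it is convex and compact by (F1). By (F2), $s\mapsto\operatorname{dist}(x,A_s)$ is Borel, so the graph of $s\mapsto\mathcal F_s$ is Borel.

The common Lipschitz bound makes $(F,a)\mapsto F(a)$ jointly weakly continuous. Hence $F(a)f$ is jointly lower semicontinuous, and its suprema over $\mathcal A$ and over $\mathcal A_0$ agree. Both objectives are therefore Borel, and lower semicontinuous in $F$, so both minima are attained.

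Applying (F2) to the sublevel sets shows that the minimum values are Borel. Applying it to the sets of minimisers gives the selectors. Finally, (F3) gives (4) for finitely supported laws on $\mathcal A_0$, and rational weights suffice because $f$ is bounded. □

*Proof of Theorem 2.* Write $q_V$ for the right-hand side in the definition of $\mathcal T_{\mathcal U}$, with $V$ in place of $V_Q$. By Lemma 6 and (F4), $q_V$ is bounded and upper semianalytic. The map $V\mapsto q_V$ is monotone, and $q_{V+c}=q_V+\gamma c$ for constants $c$. Hence $\mathcal T_{\mathcal U}$ and $TV=\sup_uq_V(\cdot,u)$ are monotone $\gamma$-contractions in the supremum norm. This proves convergence, and $V_{\mathcal U}$ is the fixed point of $T$.

Enlarging the range of the supremum from $A_s$ to $\mathcal A$, and then to $\mathcal A\sqcup\mathcal L$, can only increase the fixed point. This proves part 1.

In any compatible $M$,

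$$q_V(s,u)\le\tilde r(s,u)+\gamma\tilde P(s,u)V,$$

where lotteries are averaged over. Iterating the Bellman operator of $\pi$ in $M$ therefore gives

$$q_V(\cdot,\pi(\cdot))\ge V-\varepsilon\quad\Longrightarrow\quad V_M^\pi\ge V-\frac{\varepsilon}{1-\gamma}.\tag{5}$$

Together with (F4), this proves part 2.

For part 3, let $\varepsilon'=(1-\gamma)\varepsilon$, and let $W$ be the fixed point of the contraction $W\mapsto\max\{V_{\rm ID},TW-\varepsilon'\}$. Then $W\ge V_{\rm ID}$. Iterating $W\ge TW-\varepsilon'$ also gives $W\ge V_{\mathcal U}-\varepsilon$.

Where $W=V_{\rm ID}$, let $\pi$ follow the policy in (H3). There $q_W(s,\pi(s))\ge q_{V_{\rm ID}}(s,\pi(s))=W(s)$. Elsewhere, let $\pi$ be $\varepsilon'$-greedy for $q_W$, so that $q_W(s,\pi(s))\ge TW(s)-\varepsilon'=W(s)$. Now (5) gives $V_M^\pi\ge W$. □

The next lemma shows that replacing $V$ by $\underline V$ costs nothing.

**Lemma 7.** *Fix a bounded universally measurable $V$ and $\varepsilon>0$. Let $F\in\mathcal F_s$.*

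1. *For each $a\notin A_s$, some $G\in\mathcal F_s$ has $G(a)V\le F(a)\underline V+2\varepsilon$.*
2. *If $\mathcal A$ is convex, some $G\in\mathcal F_s$ has $G(x)V\le\sup_aF(a)\underline V+2\varepsilon$ for all $x\notin A_s$.*

*The map $G$ depends in a Borel way on $(s,F)$ and, in part 1, on $a$.*

*Proof.* Replace $F$ by $(1-\eta)F+\eta P(s,\cdot)$, where $\eta\in(0,1)$ and $2\eta\|V\|_\infty\le\varepsilon$. This changes each $F(a)\underline V$ by at most $\varepsilon$ and makes $F$ Lipschitz with constant $K'=(1-\eta)K+\eta L<K$.

Choose states $z_1,z_2,\dots$ such that the points $(z_i,V(z_i))$ are dense in the graph of $V$. For $t>0$, let $\omega_t(z)$ be the first $z_i$ with

$$\|z_i-z\|<t,\qquad V(z_i)<\underline V(z)+\varepsilon.$$

Such a point exists by the definition of $\underline V$, and $\omega_t(z)$ is Borel in $(t,z)$.

*Part 1.* Put $\ell=K/(K-K')$, $\sigma=K\operatorname{dist}(a,A_s)/(e^\ell-1)$ and $p=(\omega_\sigma)_\#F(a)$. Define

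$$t(x)=\Big(1-\frac1\ell\log\Big(1+\frac{K\|x-a\|}{\sigma}\Big)\Big)_+,\qquad G=(1-t)F+tp.$$

Then $G=F$ on $A_s$, and $G(a)V=pV\le F(a)\underline V+\varepsilon$. If $\|x-a\|\le\|y-a\|$, then

$$|t(x)-t(y)|\le\frac{K\|x-y\|}{\ell(\sigma+K\|x-a\|)},\qquad W_1(p,F(x))\le\sigma+K\|x-a\|.$$

Since

$$G(x)-G(y)=(1-t(y))(F(x)-F(y))+(t(x)-t(y))(p-F(x)),$$

(F1) shows that $G$ has Lipschitz constant at most $K'+K/\ell=K$.

*Part 2.* The case of a single action is trivial. Otherwise, after translating and passing to the affine hull, we may assume that $0$ is interior to $\mathcal A$. Let $(\xi,\zeta)$ have a smooth density with compact support in $\{y\in\mathcal A:\|y\|\le1\}\times(0,1)$. For $0<\theta<1$, put

$$\rho(x)=\theta\,\frac{\min\{1,\operatorname{dist}(x,A_s)\}}{1+\|x\|},\qquad y(x)=(1-\rho(x))x+\rho(x)\xi\in\mathcal A.$$

The map $x\mapsto(\xi-x)/(1+\|x\|)$ is bounded by 1 and is 2-Lipschitz, so $y$ is $(1+3\theta)$-Lipschitz. Taking $\xi=0$ gives the same bound for $(1-\rho(x))x$. Also, $\rho$ is $2\theta$-Lipschitz.

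Set $G=F$ on $A_s$, and elsewhere set

$$G(x)=\mathbb E\big[(\omega_{\theta\rho(x)\zeta})_\#F(y(x))\big].$$

Then $G(x)V\le\sup_aF(a)\underline V+\varepsilon$ for $x\notin A_s$.

It remains to bound the Lipschitz constant. Given a 1-Lipschitz $g$, put $e(y,t)=F(y)(g\circ\omega_{\theta t}-g)$ on $\mathcal A\times(0,\infty)$, and $e=0$ elsewhere. Let $I(m,\rho)=\mathbb E\,e(m+\rho\xi,\rho\zeta)$. For all $x\in\mathcal A$,

$$G(x)g=\mathbb E[F(y(x))g]+I\big((1-\rho(x))x,\rho(x)\big).$$

For $\rho>0$, the first derivatives in $(m,\rho)$ of the density of $(m+\rho\xi,\rho\zeta)$ have $L^1$ norm at most $c/\rho$, where $c$ depends only on the fixed density. On its support, $|e|\le\theta\rho$. Thus the partial derivatives of $I$ are bounded by $c\theta$. The bound $|I|\le\theta\rho$ gives continuity at $\rho=0$.

By (F1), $G$ has Lipschitz constant at most $K'(1+3\theta)+c'\theta$, where $c'$ does not depend on $s$, $F$ or $\theta$. This is at most $K$ for small $\theta$.

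Both constructions are given by Borel formulas. □

*Proof of Theorem 3.* In both parts, assign the reward $r_{\min}$ to every OOD pair.

For part 1, let $V=V_{\rm det}$. At states where $\pi(s)\in A_s$, keep the true dynamics. At the other states, take the minimiser of $F(\pi(s))\underline V$ from Lemma 6 and apply Lemma 7(1). The resulting compatible MDP satisfies

$$\tilde r(s,a)+\gamma\tilde P(s,a)V\le V(s)+2\varepsilon\tag{6}$$

for $a=\pi(s)$.

For part 2, let $V=V_{\rm mix}$. By (4), there is a Borel choice of $F\in\mathcal F_s$ with $r_{\min}+\gamma\sup_aF(a)\underline V\le V(s)$. Apply Lemma 7(2). Then (6) holds for all OOD actions. It holds for all ID actions by the fixed-point equation.

Multiplying (6) by $\gamma^t$, taking expectations along a trajectory and summing gives $V_M^\pi\le V+2\varepsilon/(1-\gamma)$. This applies to the given $\pi$ in part 1 and to every policy in part 2. Rescaling $\varepsilon$ gives the stated bounds, and Theorem 2(2) then gives the equalities. □

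### B.2 When No Gain Is Possible

**Lemma 8.** *Let $Y$ be a finitely valued random vector with $\mathbb EY=0$, and let $J$ be a random variable with at most $N$ values. For some value $j$ of positive probability, $z=\mathbb E[Y\mid J=j]$ satisfies*

$$\mathbb E\big[|Y|\,|Y-z|\big]\le\Lambda_N\,\mathbb E|Y|^2.$$

*Proof.* We may assume that $\mathbb E|Y|^2=1$. Put $p_j=\mathbb P(J=j)$ and $q_j=\mathbb E[|Y|^2\mathbf 1_{J=j}]$. Fix $j$ and drop the subscripts. Since $\mathbb E|Y-z|^2=1+|z|^2$, we have

$$u:=\mathbb E[|Y-z|^2\mathbf 1_{J=j}]=q-p|z|^2,\qquad v:=\mathbb E[|Y-z|^2\mathbf 1_{J\ne j}]=1-q+(1+p)|z|^2.$$

Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}\big(\mathbb E[|Y||Y-z|]\big)^2&\le\big(\sqrt{qu}+\sqrt{(1-q)v}\big)^2\\&\le\big(qp+(1-q)(1+p)\big)\Big(\frac up+\frac v{1+p}\Big)\\&=\frac{(1+p-q)(p+q)}{p(1+p)}=1+\frac{q(1-q)}{p(1+p)}.\end{aligned}$$

Both $(p_j)$ and $(q_j)$ sum to 1. Hence $\sum_jq_j(1-q_j)\le1-1/N$ and $\sum_jp_j(1+p_j)\ge1+1/N$. For some $j$, the last fraction is therefore at most $(N-1)/(N+1)$. □

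**Lemma 9.** *Let $\mathcal A\subseteq\mathbb R^d$ be closed and convex, let $A=C_1\cup\dots\cup C_N$ be a nonempty union of closed convex subsets of $\mathcal A$, and let $a\in\mathcal A$. There is a $\Lambda_N$-Lipschitz map $\phi\colon\mathcal A\to\mathcal P_1(\mathcal A)$ such that $\phi(b)=\delta_b$ for all $b\in A$ and $\phi(a)$ is supported on $A$.*

*Proof.* Take a finite set $X\subseteq\mathcal A$ that contains $a$ and meets $A$. Put $B=X\cap A$ and $H=\operatorname{conv}X$. Let $\Psi$ be the compact set of maps $\psi\colon X\to H$ that fix $B$ pointwise and satisfy $\psi(a)\in A$. For positive weights on the pairs of $X$, define

$$\mathcal E(\psi)=\sum_{\{x,y\}}w_{xy}|\psi(x)-\psi(y)|.$$

In Steps 1–3 we show that

$$\min_{\psi\in\Psi}\mathcal E(\psi)\le\Lambda_N\,\mathcal E(\mathrm{id}).\tag{7}$$

*Step 1: relaxation.* Let $\psi_0$ minimise $\mathcal E$ among all maps $X\to\mathbb R^d$ that fix $B$. Projection onto $H$ does not increase $\mathcal E$, so such a minimiser exists with values in $H$. If $o=\psi_0(a)$ lies in $A$, then (7) holds. Assume that it does not.

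Form the complete graph on the set $\psi_0(X)$, adding up the weights of pairs that have been merged. Give the edge $\{u,v\}$ the conductance $c_{uv}=w_{uv}/|u-v|$.

*Step 2: a random path.* Let $t$ equal 1 at $o$, equal 0 on $B$, and be harmonic for these conductances at the other vertices. Then $0\le t\le1$. Orient each edge $e=(u,v)$ on which $t$ is not constant so that $\tau_e=t(u)-t(v)>0$. Put $y_e=(v-u)/\tau_e\ne0$.

The currents $c_e\tau_e$ form a nonzero acyclic flow from $o$ to $B$. Rescale the weights so that its total is 1. Decomposing the flow into paths gives a random path $\Gamma$ from $o$ to a point $b_\Gamma\in B$, with $\mathbb P(e\in\Gamma)=c_e\tau_e$.

The numbers $\tau_e$ sum to 1 along each path. Given $\Gamma$, choose an edge $e\in\Gamma$ with probability $\tau_e$ and set $Y=y_e$. The edge $e$ is then chosen with total probability $c_e\tau_e^2$, and telescoping gives

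$$\mathbb E[Y\mid\Gamma]=b_\Gamma-o.\tag{8}$$

*Step 3: moving $o$ into $A$.* For $z\in\mathbb R^d$, let $\psi_z=\psi_0+(t\circ\psi_0)z$. This map fixes $B$ and sends $a$ to $o+z$. An oriented edge has weight $c_e\tau_e|y_e|$ and new length $\tau_e|y_e-z|$. The other edges keep their lengths and contribute a constant $\mathcal E_0\ge0$. Thus

$$\mathcal E(\psi_z)=\mathcal E_0+\mathbb E\big[|Y||Y-z|\big].$$

This function of $z$ is minimised at $0$, where its gradient is $-\mathbb EY$. Hence $\mathbb EY=0$.

Let $J$ be the least index with $b_\Gamma\in C_J$. Lemma 8 gives $j$ and $z=\mathbb E[Y\mid J=j]$ such that

$$\mathcal E(\psi_z)\le\Lambda_N\mathcal E(\psi_0)\le\Lambda_N\mathcal E(\mathrm{id}).$$

By (8) and convexity, $o+z=\mathbb E[b_\Gamma\mid J=j]\in C_j\cap H$. Composing $\psi_z$ with the projection onto $H$ proves (7).

*Step 4: removing the weights.* Consider the compact convex hull of the vectors $(|\psi(x)-\psi(y)|)_{\{x,y\}}$ with $\psi\in\Psi$. It contains a vector that is coordinatewise at most $(\Lambda_N|x-y|)_{\{x,y\}}$. Otherwise, strict separation would give nonnegative weights violating (7), and a small perturbation would make them positive.

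There is consequently a random $\psi\in\Psi$ with $\mathbb E|\psi(x)-\psi(y)|\le\Lambda_N|x-y|$ for all pairs. The laws of $\psi(x)$ have the required properties on $X$.

Finally, let $X$ increase to a countable set that is dense in $\mathcal A$ and whose intersection with $A$ is dense in $A$. For a fixed $b\in B$, the laws at $x$ stay within distance $\Lambda_N|x-b|$ of $\delta_b$. By (F1), a diagonal subsequence converges weakly to a $\Lambda_N$-Lipschitz map, which extends to $\mathcal A$. It equals $\delta_b$ at every $b\in A$ by continuity. Its value at $a$ is supported on $A$ because $A$ is closed. □

*Proof of Theorem 4(1).* Fix $s$ and an OOD action $a$, and take $\phi$ from Lemma 9 with $A=A_s$. By (F1), the map

$$F(x)=\int P(s,b)\,\phi(x)(db)\tag{9}$$

is $\Lambda_NL$-Lipschitz, so it belongs to $\mathcal F_s$. For $V=V_{\rm det}$, it follows that

$$\mathrm{LB}_V(s,a)\le r_{\min}+\gamma\sup_{b\in A_s}P(s,b)V\le\sup_{b\in A_s}q_V(s,b).$$

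Hence $V$ solves (1), and $V=V_{\rm ID}$. □

*Proof of Theorem 5(1).* It suffices to find a $(1+3\log_2N)$-Lipschitz map $\phi\colon\mathcal A\to\mathcal P_1(A_s)$ with $\phi(b)=\delta_b$ on $A_s$. The preceding argument with (9) then applies to all actions and lotteries at once.

Let $\Pi_j$ be the projection onto the $j$th convex piece of $A_s$, repeating pieces if there are fewer than $N$. For $N=1$, take $\phi(x)=\delta_{\Pi_1x}$.

For $N\ge2$, put $k=\log_2N$, $d_j=|x-\Pi_jx|$ and $d_*=\min_jd_j$. Off $A_s$, define

$$w_j=\frac{d_j^{-k}}{\sum_id_i^{-k}},\qquad\phi(x)=\sum_jw_j\delta_{\Pi_jx}.$$

Hölder's inequality gives $\sum_jw_jd_j\le N^{1/k}d_*=2d_*$. Differentiation gives $|\nabla w_j|\le kw_j(1/d_j+1/d_*)$.

Let $g$ be 1-Lipschitz. Since $\sum_j\nabla w_j=0$ and $|g(\Pi_jx)-g(x)|\le d_j$, the local Lipschitz constant of $\phi(x)g$ off $A_s$ is at most

$$1+\sum_j|\nabla w_j|d_j\le1+3k.$$

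This gives the required bound along segments that avoid $A_s$. For $b\in A_s$, we have $W_1(\phi(x),\delta_b)\le2d_*+|x-b|\le3|x-b|$, which handles segments that meet $A_s$. □

### B.3 Problems with Full Gain

All norms are now Euclidean. Let $\mathcal S=(\mathbb R^d\times\{0\})\cup\{s_0,s_1\}\subseteq\mathbb R^{d+1}$, where $s_0=(0,2)$ and $s_1=(0,-2)$. We identify $x\in\mathbb R^d$ with $(x,0)$.

**Lemma 10.** *Let $\lambda>1$, and let $z_1,\dots,z_N\in\mathbb R^d$ be distinct points orthogonal to a vector $\nu$, which may be zero. Put $B=\{z_j\pm\nu:1\le j\le N\}$. Let $\mathcal G$ be the set of $\lambda$-Lipschitz maps $F\colon\mathbb R^d\to\mathcal P_1(\mathcal S)$ with $F(b)=\delta_b$ on $B$.*

*Let $h\colon\mathcal S\to[0,1]$ be Lipschitz. Assume that it vanishes at $s_0$, at $s_1$, and within some fixed positive distance of the sets $z_j+\mathbb R\nu$.*

1. *If $\inf_{F\in\mathcal G}F(0)h>0$, then $V_{\rm det}$ has full gain at $(d,N,\lambda)$.*
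2. *If $\inf_{F\in\mathcal G}\sup_aF(a)h>0$, then $V_{\rm mix}$ has full gain at $(d,N,\lambda)$.*

*Proof.* Call the relevant infimum $\eta$. Given $\varepsilon$, choose $\gamma<1$ with

$$\frac{\gamma^2\eta}{1-\gamma^2+\gamma^2\eta}\ge1-\varepsilon,\tag{10}$$

and put $\bar v=1/(1-\gamma)$.

At every state, let $\beta_j=\mathcal N(z_j,\nu\nu^\top/\kappa+\sigma^2I)$, and let $A$ be the union of their HDRs. The $j$th HDR contains $z_j\pm\nu$ and lies within distance $\sigma\sqrt\kappa$ of $z_j+\mathbb R\nu$. The sets $z_j+\mathbb R\nu$ are at positive distances from one another. As $\sigma\to0$, therefore, $\beta_j(A^c)\to\alpha$ and $\beta_jh\to0$. Fix $\sigma>0$ so small that

$$h=0\text{ on }A,\qquad\bar v\,\beta_jh\le\varepsilon\beta_j(A^c)\quad\text{for all }j.\tag{11}$$

Define the MDP by the following table.

| State | Law of the next state under action $a$ | Reward |
|---|---|---|
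| $s_0$ | $\delta_a$ | $\varepsilon\mathbf 1_A(a)$ |
| $x\in\mathbb R^d$ | $h(x)\delta_{s_1}+(1-h(x))\delta_{s_0}$ | $0$ |
| $s_1$ | $\delta_{s_1}$ | $1$ |

Here $L=1$. All ID policies have the same value, so (H3) holds, and $V_{\rm ID}(s_0)=\varepsilon/(1-\gamma^2)\le\varepsilon\bar v$.

With $v_j=V^{\beta_j}(s_0)$, we have $V^{\beta_j}(x)=\gamma(v_j+h(x)(\bar v-v_j))$ on $\mathbb R^d$. This function is bounded and Lipschitz, and the two remaining states are at distance 2 from $\mathbb R^d$. Thus (H1) holds.

Actions matter only at $s_0$. For $b\in A$, (11) gives

$$Q^{\beta_j}(s_0,b)-v_j=\varepsilon\beta_j(A^c)-\gamma^2(\bar v-v_j)\beta_jh\ge0,$$

so (H2) holds.

Finally, let $V=V_{\mathcal U}$ and $v=V(s_0)\in[0,\bar v]$. Using ID actions shows that $V(s_1)=\bar v$ and that $V\ge\gamma(v+(\bar v-v)h)$ on $\mathcal S$. This lower bound is continuous, so it also holds for $\underline V$.

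We have $\mathcal F_{s_0}\subseteq\mathcal G$. In part 1, use the action $0$, which is OOD because $h(0)\ge\eta$. In part 2, use (4). In either case,

$$v\ge\gamma^2\big(v+\eta(\bar v-v)\big).$$

By (10), $v\ge(1-\varepsilon)\bar v$. □

*Proof of Theorem 4(2).* Choose $\nu$ of length $R=\sqrt{2/(N(N+1))}$. Since $d\ge N$, the space $\nu^\perp$ contains a regular simplex $z_1,\dots,z_N$ with centre $0$ and $|z_j|^2=1-R^2$. The $2N$ points of $B$ then have norm 1. For $i\ne j$,

$$|z_i\pm\nu-z_j|^2=\frac{2N}{N-1}(1-R^2)+R^2=(N+1)^2R^2.$$

Define the 1-Lipschitz function $U(x)=\frac1{2N}\sum_{b\in B}|x-b|$ on $\mathcal S$. The function $t\mapsto U(z_j+t\nu)$ is convex and even, so its minimum is

$$U(z_j)=\frac RN+\frac{N-1}{N}(N+1)R=NR=\Lambda_N.$$

Choose $m\in(\lambda,\Lambda_N)$ and put $h=(1-U/m)_+$. This function vanishes within distance $\Lambda_N-m$ of the lines $z_j+\mathbb R\nu$. It also vanishes at $s_0$ and $s_1$, where $U=\sqrt5$. For $F\in\mathcal G$,

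$$F(0)U=\frac1{2N}\sum_{b\in B}W_1(F(0),F(b))\le\lambda.$$

Hence $F(0)h\ge1-\lambda/m>0$, and Lemma 10(1) applies. □

*Proof of Theorem 5(2).* Let $D$ be the open ball of radius $\sqrt d$ about $0$. Let $B\ni0$ be a maximal subset of $D$ with pairwise distances at least 1. Every point of $D$ is within distance 1 of $B$, and comparing volumes gives $N=|B|\le(1+2\sqrt d)^d$.

We claim that no $\lambda$-Lipschitz map $\phi\colon\mathbb R^d\to\mathcal P_1(B)$ has $\phi(b)=\delta_b$ on $B$. Suppose that one does, and write $\phi_b(x)$ for its masses.

The separation of $B$ gives $\sum_b|\phi_b(x)-\phi_b(y)|\le2\lambda|x-y|$. Thus, at almost every point, $\sum_b|\langle\nabla\phi_b,v\rangle|\le2\lambda|v|$ for all $v$. Averaging over a standard Gaussian $v$ yields

$$\sum_b|\nabla\phi_b|\le\lambda\sqrt{2\pi d}.$$

For $x\in D$, comparison with a nearest point of $B$ gives $\sum_b\phi_b(x)|x-b|\le1+\lambda$.

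The vector field $Z(x)=\sum_b\phi_b(x)(x-b)/|x-b|$ has norm at most 1. By Jensen's inequality, almost everywhere in $D$,

$$\operatorname{div}Z\ge\sum_b\phi_b(x)\frac{d-1}{|x-b|}-\sum_b|\nabla\phi_b|\ge\frac{d-1}{1+\lambda}-\lambda\sqrt{2\pi d}.$$

The points of $B$ contribute no flux because $d\ge2$. By the divergence theorem, the mean of $\operatorname{div}Z$ over $D$ is at most the ratio of surface area to volume, which is $\sqrt d$. Therefore

$$d-1\le(1+\lambda)(1+\sqrt{2\pi}\,\lambda)\sqrt d\le7.1\lambda^2\sqrt d\le0.9d.$$

This is false because $d\ge64$, which proves the claim.

For $\theta>0$, let $h_\theta(x)=\min\{1,(\operatorname{dist}(x,B)-\theta)_+\}$ on $\mathbb R^d$, and set $h_\theta(s_0)=h_\theta(s_1)=0$. Take $\nu=0$ in Lemma 10, and suppose that the hypothesis of its part 2 fails for every $h_\theta$. Then there are $F_n\in\mathcal G$ with $\sup_aF_n(a)h_{1/n}\le1/n$.

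By the compactness argument in Lemma 6, a subsequence converges pointwise weakly to some $F\in\mathcal G$. Since $h_\theta\le h_{1/n}$ for large $n$, we have $F(a)h_\theta=0$ for all $a$ and $\theta$. Every $F(a)$ is thus supported on $B\cup\{s_0,s_1\}$.

Orthogonal projection onto $\mathbb R^d$ sends $s_0$ and $s_1$ to $0\in B$, so it turns $F$ into a map excluded by the claim. Hence Lemma 10(2) applies to some $h_\theta$. □

## C RELATED WORK

**Value regularisation** Our operator keeps the two-branch form of TCLB, which builds on Lyu et al. (2022) and Mao et al. (2023). Mao et al. (2024) dominate the ID optimum under an oracle generalisation assumption. Without that assumption, their guarantee is the ID optimum minus a penalty. Chen et al. (2026) also expand the action set, but their theorem bounds the value estimate and does not bound the return of the policy.

**Smoothness and robust planning** Optimising against all Lipschitz environments consistent with the data is due to Fonteneau et al. (2011), who treat deterministic systems with finite horizons and finitely many actions. Tang et al. (2020) and Khan et al. (2023) extrapolate scalar values for policy evaluation, and Uehara & Sun (2022) study pessimism over general model classes.

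The contraction and verification arguments for Theorem 2 are those of robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). Our sets $\mathcal F_s$ are $s$-rectangular. For such sets in finite MDPs, minimax duality and the need for randomisation are known (Wiesemann et al., 2013). Lemma 7 supplies what is needed here for continuous actions and discontinuous values. Lecarpentier & Rachelson (2019) derive Wasserstein uncertainty from Lipschitz drift in time. Proposition 1 is weak duality for an intersection of Wasserstein balls, a setting studied by Rychener et al. (2024). We know of no earlier threshold for when such constraints certify a gain over the ID optimum.

**Metric geometry** Lemmas 8 and 9 are our main new tools. Combining first-order optimality with the Cauchy–Schwarz inequality follows the $\sqrt2$ bound for stars of Fekete & Meijer (2000). Path decompositions of electrical flows are classical (Lyons & Peres, 2016), and the passage from weighted inequalities to a random map is standard in vertex sparsification (Englert et al., 2014).

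The geometry behind Theorem 5 is not new. Part 1 uses a Whitney-type partition of unity in the manner of Lee & Naor (2005); see also Ambrosio & Puglisi (2016). Part 2 rests on the $d^{1/4}$ obstruction to Lipschitz extension from Euclidean nets (Johnson et al., 1986; Mendel & Naor, 2013), of which we prove the version that we need.

## D LIMITATIONS

Like the theorems of TCLB, our results concern exact Bellman backups, and we give neither finite-sample bounds nor experiments. Optimality is relative to the ID dynamics, the ID rewards, the reward range and $K$. Reliable observations outside the HDRs could support a stronger guarantee.

The target (3) is in general an infinite-dimensional convex programme, although the gain in Theorem 4 uses only $2N$ distance constraints. The threshold $\Lambda_N$ is proved sharp only for the Euclidean norm with $N\le d$. For randomised policies, Theorem 5 places the threshold between orders $(\log N/\log\log N)^{1/4}$ and $\log N$, and we have not determined its exact order.
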